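\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\GM}{\mathfrak{GM}}
\newcommand{\MM}{\mathfrak{MM}}
\newcommand{\Nk}{\mathfrak{N}}
\newcommand{\R}{\mathbb{R}}

\title{A Critical Height for Almost Everywhere Convergence of\\ Max-Min Exponential Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-min exponential neural network operators are known to converge at points of log continuity. We determine how far continuity can be replaced by smoothness in a Mellin Orlicz space. Let the modular modulus of continuity of a signal be $\mathcal O(\rho^\alpha)$. If $\alpha>1/2$, the operators converge almost everywhere for almost every dilation of the signal. For $\alpha=1/2$ we construct a signal on which they fail under every dilation. For upper semicontinuous signals the threshold depends on the height of the signal: it is exactly $1/3$ up to the critical height $\Psi_\delta(e)/\Psi_\delta(1)$, where $\Psi_\delta$ is the kernel, and exactly $1/2$ above it. No rule that reproduces constants and uses boundedly many neighbouring samples can improve on $1/3$, and a median variant of the operator attains this threshold for all signals. We also find the sharp exponents in the corresponding pointwise error bounds.
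\end{abstract}

\section{Introduction}\label{sec1}

Sampling theory asks when a function can be rebuilt from its values on a discrete set. For nodes in geometric progression, Butzer and Jansche \cite{BJ} developed the theory by Mellin analysis, and Bardaro, Faina and Mantellini \cite{BFM} extended it to general kernels. Kernels generated by a sigmoidal function give the neural network (NN) operators studied by Costarelli and Spigler \cite{CS}. Their exponential form is due to Bajpeyi and Sathish Kumar \cite{BK}.

Nonlinear NN operators arise when the sum is replaced by a maximum. Costarelli and Vinti \cite{CV} treated the max-product case, and Aslan \cite{A} the max-min case, in which the product is also replaced by a minimum. Aslan, De Marchi and Erb \cite{ADE} proved $L^p$ convergence for the Kantorovich form of the latter, and Yadav, Singh and Dai \cite{YSD} studied several variables. Pradhan and Soren \cite{PS} introduced the max-min exponential NN operator on $\I=[a,b]\subset\R_+$,
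\begin{equation}\label{GM}
\GM_n(\F;z)=\bigvee_{k\in\mathscr J_n}\F(e^{k/n})\wedge w_{n,k}(z),\qquad
w_{n,k}(z)=\frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_{j\in\mathscr J_n}\Psi_\delta(e^{-j}z^n)},
\end{equation}
where $\F$ has values in $[0,1]$ and $\mathscr J_n=\mathbb Z\cap[n\log a,n\log b]$. They proved convergence at each point of log continuity \cite[Theorem 1]{PS}. In Orlicz spaces they work instead with a Kantorovich variant, whose input consists of integral means. The pointwise convergence theorems that we know for max-min NN operators all assume continuity at the point.

We ask how much Orlicz smoothness is needed for the point samples in \eqref{GM} to recover a signal that may be discontinuous on a set of positive measure. The nodes form a countable set, on which a signal can be changed without affecting any integral. We therefore dilate the signal, which is the natural symmetry of the Mellin setting, and ask for convergence almost everywhere under almost every dilation. Moving the nodes in this way is a classical idea. It was used for Riemann sums by Jessen \cite{J}, Marcinkiewicz and Salem \cite{MS} and Rudin \cite{R}, and for trigonometric interpolation by Marcinkiewicz and Zygmund \cite{MZ} and Offord \cite{O}. A different approach keeps the nodes fixed and estimates the error in norm; see \cite{BBSV,BV,K}.

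The answer involves the \emph{critical height}
\[
\theta=\Psi_\delta(e)/\Psi_\delta(1).
\]
Consider signals $0\le\F\le h$ with modular smoothness of order $\alpha$, in the sense of Definition~\ref{def:class}. Theorem~\ref{thm:main} gives the following necessary and sufficient conditions for all of them to be recovered.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Operator & Signals & Condition\\
\midrule
$\GM_n$ & measurable, any $h$ & $\alpha>1/2$\\
$\GM_n$ & upper semicontinuous, $h>\theta$ & $\alpha>1/2$\\
$\GM_n$ & upper semicontinuous, $h\le\theta$ & $\alpha>1/3$\\
median variant of $\GM_n$ & measurable, any $h$ & $\alpha>1/3$\\
\bottomrule
\end{tabular}
\end{center}
The dependence on $h$ is possible because $\GM_n$ is not homogeneous. For each activation listed in \cite{PS}, it yields a signal that $\GM_n$ recovers although the linear and max-product operators fail on it under every dilation.

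The two exponents have a common explanation. When $\alpha>1/2$, eventually none of the samples next to a typical point is inaccurate. When $\alpha>1/3$, eventually at most one is. Up to the height $\theta$, the operator ignores a single sample that is too low. The exponent $1/3$ comes from van der Corput's bound for $\sum_n e^{2\pi\mathrm i\xi/n}$, familiar from the Dirichlet divisor problem.

Section~\ref{sec2} fixes the notation and collects the tools. Section~\ref{sec3} proves the convergence theorems with their orders. Section~\ref{sec4} constructs the matching examples and deduces the thresholds in Mellin Orlicz space. Section~\ref{sec5} computes $\theta$ for the standard activations.

\section{Preliminaries}\label{sec2}

We fix $\I=[a,b]$ with $0<a<b$. We write $|A|$ for Lebesgue measure, $\chi_A$ for the indicator of $A$, and $\|u\|$ for the distance from a real number $u$ to $\mathbb Z$. The Haar measure of $\R_+$ is $d\mu=dz/z$. Dyadic intervals are half-open. Constants $C$ may change from line to line.

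\begin{definition}
A \emph{signal} is a measurable function $\F:\R_+\to[0,1]$. Its \emph{dilation} by $t>0$ is $\F_t(z)=\F(tz)$. A sequence of operators $T_n$ \emph{recovers} $\F$ if, for almost every $t>0$,
\[
\lim_{n\to\infty}T_n(\F_t;z)=\F(tz)\quad\text{for almost every }z\in\I .
\]
\end{definition}

In all proofs we put
\[
f(u)=\F(e^u),\qquad x=\log z,\qquad s=\log t .
\]
The samples of $\F_t$ are then $f(s+k/n)$, and the value to be recovered is $f(s+x)$.

\subsection{Smoothness in Mellin Orlicz Space}

A convex $\varphi$-function is a convex function $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ and $\eta(u)>0$ for $u>0$.

\begin{definition}\label{def:class}
For $0<\alpha\le1$, the class $\Nk^\alpha_\eta$ consists of the signals $\F$ such that, for every compact $\mathscr K\subset\R_+$,
\[
\sup_{|\tau|\le\rho}\int_{\mathscr K}\eta\big(|\F(e^\tau z)-\F(z)|\big)\frac{dz}{z}=\mathcal O(\rho^\alpha)\qquad(\rho\to0^+).
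\]
When $\eta(u)=u^p$ with $1\le p<\infty$, we write $\Nk_p^\alpha$.
\end{definition}

Our orders of convergence are
\begin{equation}\label{gamma}
\gamma_1=\frac{2\alpha-1}{p},\qquad \gamma_2=\frac{3\alpha-1}{2p};
\qquad\text{that is,}\quad p\gamma_r=\frac{(r+1)\alpha-1}{r}\quad(r=1,2).
\end{equation}

\begin{remark}
Some dilations must be excluded, even for upper semicontinuous signals. Cover the $j$-th rational number by an open interval of length $\varepsilon2^{-j}$, let $U$ be the union, and put $f=h\chi_{\R\setminus U}$ with $0<h\le1$. The quantity in Definition~\ref{def:class} is at most $C\sum_j\min(\rho,2^{-j})$, so $\F\in\Nk^\alpha_\eta$ for every $\alpha<1$. Yet $\GM_n\F=0$ for every $n$.
\end{remark}

\subsection{Sigmoidal Activation and the Critical Height}

For a nondecreasing sigmoidal function $\delta$ such that $\delta-\frac12$ is odd, put
\[
\phi(u)=\Psi_\delta(e^u)=\tfrac12\big[\delta(u+1)-\delta(u-1)\big].
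\]
Then $\phi$ is even and nonnegative, and it tends to $0$ at infinity. We assume that $\phi$ is nonincreasing on $[0,\infty)$, that it is continuous at $0$ and $1$, and that $\phi(1)>0$. This holds under the hypotheses of \cite[Section 2.2]{PS}, and also for the ramp and three-level activations used there. No rate of decay is needed. In this notation $\theta=\phi(1)/\phi(0)$.

\begin{lemma}\label{lem:w}
Let $z\in(a,b)$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] $w_{n,k}(z)=1$ if $k$ is an integer nearest to $nx$.
\item[(b)] $w_{n,k}(z)\ge\theta$ for $k=\lfloor nx\rfloor$ and $k=\lfloor nx\rfloor+1$.
\item[(c)] $w_{n,k}(z)\le\phi(R)/\phi(1)$ if $|k-nx|>R\ge0$.
\item[(d)] If $\|nx\|\le\kappa<1/2$, then $w_{n,k}(z)\le\phi(1-\kappa)/\phi(\kappa)$ for every $k$ other than the nearest integer.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $n$, both integers in (b) belong to $\mathscr J_n$. Hence $w_{n,k}(z)=\phi(|nx-k|)/\phi(\|nx\|)$, and each assertion follows from the monotonicity of $\phi$.
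\end{proof}

\subsection{Arithmetic Lemmas}

\begin{lemma}[Dirichlet; see {\cite[Chapter I]{C}}]\label{lem:dir}
For real $v$ and real $T>1$ there are integers $n,k$ with $1\le n\le T$ and $|nv-k|\le1/T$. For irrational $x$ there are reduced fractions $P/q$, with $q$ arbitrarily large, such that $|x-P/q|<q^{-2}$.
\end{lemma}

\begin{lemma}[van der Corput; see {\cite[Theorem 2.2]{GK}}]\label{lem:vdc}
Let $N\in\mathbb N$, and let $G\in C^2[N,2N]$ be real with $0<\lambda\le|G''|\le8\lambda$. Then, with an absolute constant $C$,
\[
\Big|\sum_{N\le n<2N}e^{2\pi\mathrm iG(n)}\Big|\le C\big(N\lambda^{1/2}+\lambda^{-1/2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $S_N(\xi)=\sum_{N\le n<2N}e^{2\pi\mathrm i\xi/n}$. For all $N\in\mathbb N$ and $\xi\in\R$,
\[
|S_N(\xi)|\,\min\big(1,|\xi|N^{-2}\big)\le C|\xi|^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\xi\ne0$. Lemma~\ref{lem:vdc} with $\lambda=|\xi|/(4N^3)$ gives
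\[
|S_N(\xi)|\le C\big((|\xi|/N)^{1/2}+(N^3/|\xi|)^{1/2}\big).
\]
The quantity to be estimated is therefore at most $C(|\xi|/N)^{1/2}$. It is also at most $N$. Take the geometric mean of these two bounds with weights $2/3$ and $1/3$.
\end{proof}

\section{Convergence results for the max-min exponential neural network operator}\label{sec3}

We first estimate how often one node, or two nodes at once, can fall into a small set. Fix $x\in\R$ and $R\in\mathbb N$, and put
\[
V_n=\{k/n-x:\ k\in\mathbb Z,\ |k-nx|\le R\}.
\]
This set has at most $2R+1$ elements and lies in $[-R/n,R/n]$. With $y=s+x$, the nodes $s+k/n$ satisfying $|k-nx|\le R$ are the points of $y+V_n$.

\begin{lemma}\label{lem:hit}
Let $1\le N\le Q$ be powers of $2$. Let $A$ be a finite union of dyadic intervals of length $1/Q$, let $B$ be measurable, and suppose that $|A|,|B|\le\sigma$. Define
\begin{align*}
H_1&=\{y:\ y+v\in A\ \text{ for some }N\le n<2N\text{ and }v\in V_n\},\\
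H_2&=\{y:\ y+v\in A,\ y+v'\in B\ \text{ for some }N\le n<2N\text{ and distinct }v,v'\in V_n\}.
\end{align*}
Then, with $C$ depending only on $R$,
\[
|H_r|\le C\sigma\min\big(Q/N,\ Q^{1/(r+1)}\big),\qquad r=1,2 .
\]
\end{lemma}

\begin{proof}
The set $A$ consists of at most $\sigma Q$ intervals, and $H_1$ lies within distance $R/N$ of them. Hence
\[
|H_2|\le|H_1|\le(2R+1)\sigma Q/N .
\]
Also, $H_1$ is a union of at most $(2R+1)N$ translates of $A$, so $|H_1|\le(2R+1)\sigma N$. The geometric mean of the two bounds completes the case $r=1$.

If $Q\le N^{3/2}$, then $Q/N\le Q^{1/3}$ and the case $r=2$ follows as well. It remains to prove $|H_2|\le C\sigma Q^{1/3}$ when $N^{1/2}<Q^{1/3}$.

\emph{Step 1: removing the dense part of $A$.} Call a dyadic interval $D$ of length $1/N$ heavy if $|A\cap D|>N^{-3/2}$. There are at most $\sigma N^{3/2}$ heavy intervals. The points within distance $R/N$ of them form a set of measure at most $(2R+1)\sigma N^{1/2}$. Let $A'$ be the part of $A$ outside the heavy intervals. It is again a union of dyadic intervals of length $1/Q$. Put
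\[
\psi(\tau)=\int_\R\chi_{A'}(u+\tau)\chi_B(u)\,du .
\]
The set of $y$ with $y+v\in A'$ and $y+v'\in B$ has measure $\psi(v-v')$. For distinct $v,v'\in V_n$ we have $v-v'=d/n$ with an integer $0<|d|\le2R$. Thus
\begin{equation}\label{H2}
|H_2|\le(2R+1)\Big(\sigma N^{1/2}+\sum_{0<|d|\le2R}\Sigma_d\Big),\qquad
\Sigma_d=\sum_{N\le n<2N}\psi(d/n).
\end{equation}

\emph{Step 2: a smoothed sum.} Define
\[
\Sigma_d^*=\sum_{N\le n<2N}N^2\int_0^{N^{-2}}\psi\big(d\cdot(1/n+\tau)\big)\,d\tau .
\]
The points $1/n$ are at least $1/(4N^2)$ apart. Hence the intervals $[1/n,1/n+N^{-2}]$, which lie in $[0,2/N]$, cover no point more than five times. It follows that
\[
\Sigma_d^*\le5N^2\int_{|\tau|\le4R/N}\psi(\tau)\,d\tau
=5N^2\int_B\big|A'\cap[u-4R/N,u+4R/N]\big|\,du .
\]
Each dyadic interval of length $1/N$ meets $A'$ in measure at most $N^{-3/2}$. Therefore
\begin{equation}\label{smooth}
\Sigma_d^*\le5(8R+1)\,\sigma N^{1/2}.
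\end{equation}

\emph{Step 3: the smoothing error.} Write $\widehat G(\xi)=\int G(u)e^{-2\pi\mathrm i\xi u}du$. By Plancherel's theorem,
\[
\psi(\tau)=\int_\R\widehat{\chi_{A'}}(\xi)\,\overline{\widehat{\chi_B}(\xi)}\,e^{2\pi\mathrm i\xi\tau}\,d\xi
\]
for every $\tau$, and the integral converges absolutely. Consequently
\[
\Sigma_d-\Sigma_d^*=\int_\R\widehat{\chi_{A'}}(\xi)\,\overline{\widehat{\chi_B}(\xi)}\;S_N(\xi d)
\Big(1-N^2\int_0^{N^{-2}}e^{2\pi\mathrm i(\xi d)\tau}\,d\tau\Big)\,d\xi .
\]
The last factor has modulus at most $\min(2,\pi|\xi d|N^{-2})$. Lemma~\ref{lem:exp} and the Cauchy--Schwarz inequality give
\[
|\Sigma_d-\Sigma_d^*|\le C\sigma^{1/2}\Big(\int_\R|\xi|^{2/3}\,|\widehat{\chi_{A'}}(\xi)|^2\,d\xi\Big)^{1/2}.
\]
Since $A'$ consists of at most $\sigma Q$ intervals of length $1/Q$, we have
$\|\chi_{A'}(\cdot+\tau)-\chi_{A'}\|_2^2\le2\sigma\min(1,Q|\tau|)$. By scaling,
$\int_\R|e^{2\pi\mathrm i\xi\tau}-1|^2|\tau|^{-5/3}d\tau$ is a positive constant times $|\xi|^{2/3}$. A second use of Plancherel's theorem therefore yields
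\[
\int_\R|\xi|^{2/3}\,|\widehat{\chi_{A'}}(\xi)|^2\,d\xi
\le C\sigma\int_\R\frac{\min(1,Q|\tau|)}{|\tau|^{5/3}}\,d\tau\le C\sigma Q^{2/3}.
\]
So $|\Sigma_d-\Sigma_d^*|\le C\sigma Q^{1/3}$. Together with \eqref{H2}, \eqref{smooth} and $N^{1/2}<Q^{1/3}$, this proves the lemma.
\end{proof}

The next lemma says that no nearby sample is inaccurate when $\alpha>1/2$, and at most one is when $\alpha>1/3$.

\begin{lemma}\label{lem:bad}
Let $r\in\{1,2\}$, $1/(r+1)<\alpha\le1$, $\F\in\Nk_p^\alpha$ and $x\in\R$. Almost every $s\in\R$ has the following property. For each $R\in\mathbb N$ and $0<\gamma<\gamma_r$, and for all sufficiently large $n$, the inequality
\begin{equation}\label{good}
|f(s+k/n)-f(s+x)|\le n^{-\gamma}
\end{equation}
holds for all but at most $r-1$ of the integers $k$ with $|k-nx|\le R$.
\end{lemma}

\begin{proof}
It suffices to fix $R$ and $\gamma$ and to prove \eqref{good} with $Cn^{-\gamma}$ on the right. The full statement then follows by using all $R\in\mathbb N$ and a sequence of exponents increasing to $\gamma_r$. The assertion is local in $y=s+x$, so we may multiply $f$ by the indicator of a large interval. Since $\alpha\le1$, we then have
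\[
\|f(\cdot+\tau)-f\|_p^p\le C|\tau|^\alpha\qquad(\tau\in\R).
\]

Let $f_j$ be the step function obtained by averaging $f$ over the dyadic intervals of length $2^{-j}$. Jensen's inequality gives
\begin{equation}\label{dyadic}
\|f-f_j\|_p^p\le2^j\int_{|\tau|\le2^{-j}}\|f(\cdot+\tau)-f\|_p^p\,d\tau\le C2^{-\alpha j}.
\end{equation}
By Lebesgue's theorem, $f_j\to f$ outside a null set $Z$. We discard the null set of those $s$ for which $s+\mathbb Q$ meets $Z$.

For $N=2^\nu$ with $\nu\ge1$, and for $j>\nu$, put
\begin{gather*}
D_\nu=\Big\{y:\ \max_{l\in\mathbb Z,\,|l|\le R}|f_\nu(y+l/N)-f(y)|>N^{-\gamma}\Big\},\\
A_{\nu,j}=\big\{u:\ |f_j(u)-f_{j-1}(u)|>j^{-2}N^{-\gamma}\big\},\qquad
B_{\nu,j}=\bigcup_{l\ge j}A_{\nu,l}.
\end{gather*}
The set $A_{\nu,j}$ is a finite union of dyadic intervals of length $2^{-j}$. Chebyshev's inequality and \eqref{dyadic} give
\begin{equation}\label{sizes}
|D_\nu|\le CN^{p\gamma-\alpha},\qquad
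|A_{\nu,j}|\le|B_{\nu,j}|\le Cj^{2p}N^{p\gamma}2^{-\alpha j}.
\end{equation}

Let $E_\nu$ be the set of $y$ such that, for some $N\le n<2N$, at least $r$ points of $y+V_n$ lie in $B_{\nu,\nu+1}$. Given $r$ such points, take the least $j>\nu$ for which one of them lies in $A_{\nu,j}$. All of them then lie in $B_{\nu,j}$. So $y$ belongs to the set $H_r$ of Lemma~\ref{lem:hit}, formed with $A=A_{\nu,j}$, $B=B_{\nu,j}$ and $Q=2^j$.

The two terms of the minimum in that lemma agree at $Q_*=N^{(r+1)/r}\le N^2$. Treating $Q\le Q_*$ and $Q>Q_*$ separately, we obtain from \eqref{gamma}
\[
Q^{-\alpha}\min\big(Q/N,\ Q^{1/(r+1)}\big)\le N^{-p\gamma_r}\min\big(1,\ (Q_*/Q)^{\alpha-1/(r+1)}\big).
\]
Summing over $j>\nu$ and using \eqref{sizes}, we get
\[
|E_\nu|\le C\nu^{2p+1}2^{-p(\gamma_r-\gamma)\nu}.
\]
Since $p\gamma<p\gamma_r\le\alpha$, the series $\sum_\nu(|D_\nu|+|E_\nu|)$ converges. By the Borel--Cantelli lemma, almost every $y$ lies outside $D_\nu\cup E_\nu$ for all large $\nu$.

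Take such $y$ and $\nu$, and let $N\le n<2N$. All but at most $r-1$ points $u\in y+V_n$ lie outside $B_{\nu,\nu+1}$. These points also avoid $Z$, so
\[
|f(u)-f_\nu(u)|\le N^{-\gamma}\sum_{j>\nu}j^{-2}\le N^{-\gamma}.
\]
Because $|u-y|\le R/N$, we have $f_\nu(u)=f_\nu(y+l/N)$ for some integer $|l|\le R$. As $y\notin D_\nu$, it follows that $|f(u)-f(y)|\le2N^{-\gamma}\le Cn^{-\gamma}$.
\end{proof}

\subsection{Pointwise Convergence and Its Order}

The theorems of this section hold for every $z\in(a,b)$ and almost every $t$. By Fubini's theorem, they also hold for almost every $t$ at almost every $z\in\I$.

\begin{theorem}\label{thm:half}
Let $\F\in\Nk_p^\alpha$ with $1/2<\alpha\le1$, and let $z\in(a,b)$. For almost every $t>0$ we have $\GM_n(\F_t;z)\to\F(tz)$ and, if $\F(tz)>0$,
\[
|\GM_n(\F_t;z)-\F(tz)|=\mathcal O(n^{-\gamma})\quad\text{for every }\gamma<\gamma_1 .
\]
\end{theorem}

\begin{proof}
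Take $s$ as in Lemma~\ref{lem:bad} with $r=1$, and put $L=f(s+x)$. Fix $R\in\mathbb N$ and $0<\gamma<\gamma_1$. By \eqref{good} and Lemma~\ref{lem:w}(a),(c), for large $n$,
\begin{equation}\label{sandwich}
L-n^{-\gamma}\le\GM_n(\F_t;z)\le(L+n^{-\gamma})\vee\frac{\phi(R)}{\phi(1)}.
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$ proves convergence. If $L>0$, choose $R$ with $\phi(R)/\phi(1)\le L$ to obtain the order.
\end{proof}

\begin{theorem}\label{thm:third}
Let $\F\in\Nk_p^\alpha$ with $1/3<\alpha\le1$, and let $z\in(a,b)$. The following hold for almost every $t>0$.
\begin{enumerate}
\item[(a)] For every $0<\gamma<\gamma_2$ and all sufficiently large $n$,
\[
\GM_n(\F_t;z)\ge\big(\F(tz)-n^{-\gamma}\big)\wedge\theta .
\]
\item[(b)] If $\F$ is upper semicontinuous at $tz$ and $\F(tz)\le\theta$, then $\GM_n(\F_t;z)\to\F(tz)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s$ as in Lemma~\ref{lem:bad} with $r=2$. For large $n$, at least one of the integers $\lfloor nx\rfloor$ and $\lfloor nx\rfloor+1$ satisfies \eqref{good}. Its weight is at least $\theta$ by Lemma~\ref{lem:w}(b). This proves (a).

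In the situation of (b), part (a) gives $\liminf_n\GM_n(\F_t;z)\ge\F(tz)$. Upper semicontinuity and Lemma~\ref{lem:w}(c) give, for each $R$,
\[
\limsup_{n\to\infty}\GM_n(\F_t;z)\le\F(tz)\vee\frac{\phi(R)}{\phi(1)}.
\]
Now let $R\to\infty$.
\end{proof}

\subsection{A Median Variant}

Both restrictions in Theorem~\ref{thm:third}(b) disappear if the samples first pass through Tukey's running median \cite{T}. This uses only maxima and minima, because
\[
\operatorname{med}(u_1,u_2,u_3)=(u_1\wedge u_2)\vee(u_2\wedge u_3)\vee(u_1\wedge u_3).
\]
Define
\[
\MM_n(\F;z)=\bigvee_{k\in\mathscr J_n}
\operatorname{med}\big(\F(e^{(k-1)/n}),\F(e^{k/n}),\F(e^{(k+1)/n})\big)\wedge w_{n,k}(z).
\]

\begin{theorem}\label{thm:med}
Let $\F\in\Nk_p^\alpha$ with $1/3<\alpha\le1$, and let $z\in(a,b)$. For almost every $t>0$ we have $\MM_n(\F_t;z)\to\F(tz)$ and, if $\F(tz)>0$,
\[
|\MM_n(\F_t;z)-\F(tz)|=\mathcal O(n^{-\gamma})\quad\text{for every }\gamma<\gamma_2 .
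\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bad} with $r=2$ and with $R+1$ in place of $R$. If $n$ is large and $|k-nx|\le R$, then at least two of the three samples in the $k$-th median satisfy \eqref{good}. The median therefore lies within $n^{-\gamma}$ of $f(s+x)$. So \eqref{sandwich} holds for $\MM_n$, and we conclude as in Theorem~\ref{thm:half}.
\end{proof}

\begin{remark}
If $\phi$ has compact support, \eqref{sandwich} shows that the orders in Theorems~\ref{thm:half} and~\ref{thm:med} also hold where $\F(tz)=0$.
\end{remark}

\section{Lower bounds for the max-min exponential neural network operator}\label{sec4}

All our examples are built from the following function.

\begin{lemma}\label{lem:g}
Let $r\in\{1,2\}$, $1/(r+1)\le\alpha<1$, $p\ge1$ and $M>0$. Let $Q_1,Q_2,\dots$ be positive integers with $Q_{j+1}\ge2Q_j$, and put
\[
U_j=\big\{u\in\R:\ \|Q_ju\|<MQ_j^{-1/r}\big\},\qquad
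g=\sup_{j\ge1}\,Q_j^{-\gamma_r}\chi_{U_j}.
\]
Then $g:\R\to[0,1]$ is $1$-periodic and lower semicontinuous, $g\circ\log\in\Nk_p^\alpha$, and
\[
|\{u\in[0,1]:g(u)\ne0\}|\le7MQ_1^{-1/2}.
\]
If $\alpha=1/(r+1)$, then $g$ is the indicator of an open set.
\end{lemma}

\begin{proof}
Each $U_j$ is open and $1$-periodic, and $|U_j\cap[0,1]|\le2MQ_j^{-1/r}\le2MQ_j^{-1/2}$. Moreover $\gamma_r\ge0$, with equality when $\alpha=1/(r+1)$. This gives every assertion except the smoothness.

Modulo $1$, the set $U_j$ is a union of $Q_j$ intervals. Put $\ell_j=Q_j^{-(r+1)/r}$. By \eqref{gamma},
\begin{align*}
\int_0^1|g(u+\tau)-g(u)|^p\,du
&\le\sum_jQ_j^{-p\gamma_r}\int_0^1|\chi_{U_j}(u+\tau)-\chi_{U_j}(u)|\,du\\
&\le\sum_jQ_j^{-p\gamma_r}\min\big(2Q_j|\tau|,\ 4MQ_j^{-1/r}\big)\\
&\le C\sum_j\ell_j^{\alpha}\min\big(|\tau|/\ell_j,\ 1\big).
\end{align*}
Split the last sum at $\ell_j=|\tau|$. Since $\ell_{j+1}\le\ell_j/2$ and $0<\alpha<1$, each part is at most $C|\tau|^\alpha$.
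\end{proof}

\subsection{Sharpness of the Exponent $1/2$ and of the Critical Height}

\begin{lemma}\label{lem:near}
Let $0<\beta<\kappa<1/2$, let $Q\ge2/\kappa^2$ be prime, and let $s\in\R$. There is a $1$-periodic set $X$ with $|X\cap[0,1]|\le3\beta/\kappa$ such that every $x\notin X$ admits integers $n,k$ with
\[
n>\beta Q,\qquad|nx-k|\le\kappa,\qquad\|Q(s+k/n)\|<\frac1{\beta\kappa Q}.
\]
\end{lemma}

\begin{proof}
Call an integer $l$ exceptional if $\|n(l/Q-s)\|\le1/(\kappa Q)$ for some integer $1\le n\le\beta Q$. This depends only on $l$ modulo $Q$. For each such $n$, multiplication by $n$ permutes the residues modulo $Q$, so at most $2/\kappa+1\le3/\kappa$ residues satisfy the inequality. Hence at most $3\beta Q/\kappa$ residues are exceptional. Let $X$ be the set of $x$ for which $l(x)=\lfloor Q(s+x)+1/2\rfloor$ is exceptional. It has the stated period and measure.

Let $x\notin X$ and $v=l(x)/Q-s$, so that $|x-v|\le1/(2Q)$. Lemma~\ref{lem:dir} gives integers $1\le n\le\kappa Q$ and $k$ with $|nv-k|\le1/(\kappa Q)$. Since $l(x)$ is not exceptional, $n>\beta Q$. Finally,
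\[
|nx-k|\le\frac\kappa2+\frac1{\kappa Q}\le\kappa,\qquad
|Q(s+k/n)-l(x)|=\frac Qn\,|k-nv|<\frac1{\beta\kappa Q}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lowhalf}
Let $1/2\le\alpha<1$, $p\ge1$, $0<h\le1$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is $\F\in\Nk_p^\alpha$ with $h/2\le\F\le h$ such that, for every $t>0$,
\[
\limsup_{n\to\infty}n^{\gamma_1}\big(\GM_n(\F_t;z)-\F(tz)\big)>0
\]
for all $z\in\I$ outside a set of $\mu$-measure less than $\varepsilon$.
\item[(b)] If $h>\theta$, there is an upper semicontinuous $\F\in\Nk_p^\alpha$ with $h/2\le\F\le h$ such that, for every $t>0$,
\[
\limsup_{n\to\infty}n^{\gamma_1}\big(\F(tz)-\GM_n(\F_t;z)\big)>0
\]
for all $z\in\I$ outside a set of $\mu$-measure less than $\varepsilon$.
\end{enumerate}
The exceptional sets may depend on $t$.
\end{theorem}

\begin{proof}
For (a), take $\kappa=1/4$. For (b), put $c=(h-\theta)/2$ and choose $0<\kappa<1/2$ with
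\begin{equation}\label{kappa}
\phi(1-\kappa)/\phi(\kappa)\le h-c .
\end{equation}
This is possible because the left side tends to $\theta<h-c$ as $\kappa\to0$. Let $0<\beta<\kappa$. Take $g$ from Lemma~\ref{lem:g} with $r=1$, $M=1/(\beta\kappa)$ and primes $Q_j\ge2/\kappa^2$.

Given $s$, let $X_j$ be the set of Lemma~\ref{lem:near} for $Q=Q_j$, and put
\[
Y=\{x:g(s+x)\ne0\}\cup\liminf_{j\to\infty}X_j .
\]
This set is $1$-periodic. By Fatou's lemma, its measure in one period is at most $7MQ_1^{-1/2}+3\beta/\kappa$. We choose $\beta$ small and then $Q_1$ large, independently of $s$, so that $|Y\cap[\log a,\log b]|<\varepsilon$.

Let $x\in(\log a,\log b)\setminus Y$. For infinitely many $j$ there are $n>\beta Q_j$ and $k$ with $|nx-k|\le\kappa$ and $s+k/n\in U_j$. Thus, for infinitely many $n$, the integer $k$ nearest to $nx$ satisfies
\begin{equation}\label{nearest}
|nx-k|\le\kappa,\qquad g(s+k/n)\ge\beta^{\gamma_1}n^{-\gamma_1},\qquad\text{while }g(s+x)=0 .
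\end{equation}

For (a), let $f=\frac h2(1+g)$. By Lemma~\ref{lem:w}(a), all large $n$ in \eqref{nearest} satisfy
\[
\GM_n(\F_t;z)\ge f(s+k/n)\ge\F(tz)+\tfrac h2\beta^{\gamma_1}n^{-\gamma_1}.
\]
For (b), let $f=h-cg$, which is upper semicontinuous. By Lemma~\ref{lem:w}(d) and \eqref{kappa}, all large $n$ in \eqref{nearest} satisfy
\[
\GM_n(\F_t;z)\le f(s+k/n)\vee(h-c)=f(s+k/n)\le\F(tz)-c\beta^{\gamma_1}n^{-\gamma_1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sep}
Suppose that $\theta<1$. Run this construction with $\alpha=1/2$ and with $\kappa$ so small that $\phi(1-\kappa)<\phi(\kappa)$. Put $f=h(1-g/2)$ with $0<h\le\theta$. By Theorem~\ref{thm:third}(b), $\GM_n$ recovers this signal. The signal is discontinuous wherever it equals $h$, since $\bigcup_jU_j$ is dense.

The linear and max-product operators fail on the same signal, for every $s$ and every $x\in(\log a,\log b)\setminus Y$. Indeed, $f(s+x)=h$, while for the $n$ in \eqref{nearest} the nearest sample is $h/2$. Since $\sum_{l\in\mathbb Z}\phi(u-l)=1$ by telescoping, for these $n$, when large,
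\begin{gather*}
\frac{\sum_{l\in\mathscr J_n}f(s+l/n)\,\phi(nx-l)}{\sum_{l\in\mathscr J_n}\phi(nx-l)}\le h-\frac h2\phi(1)<h,\\
\bigvee_{l\in\mathscr J_n}f(s+l/n)\,w_{n,l}(z)\le h\max\Big(\frac12,\frac{\phi(1-\kappa)}{\phi(\kappa)}\Big)<h .
\end{gather*}
\end{remark}

\subsection{Sharpness of the Exponent $1/3$}

Tolerating one inaccurate sample lowered the threshold from $1/2$ to $1/3$. Tolerating more brings no further gain: at $\alpha=1/3$, any prescribed number of consecutive samples can be wrong together.

\begin{theorem}\label{thm:lowthird}
Let $1/3\le\alpha<1$, $p\ge1$, $0<h\le1$, $\varepsilon>0$ and $m\in\mathbb N$. There is an upper semicontinuous $\F\in\Nk_p^\alpha$ with $h/2\le\F\le h$ that has the following property. For every $t>0$, and for all $z\in\I$ outside a set of $\mu$-measure less than $\varepsilon$ depending on $t$, we have $\F(tz)=h$ and
\begin{equation}\label{allbad}
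\GM_n(\F_t;z)\ \vee\ \MM_n(\F_t;z)\ \vee\bigvee_{|k-n\log z|\le m}\F(te^{k/n})\ \le\ h-\frac h2\,n^{-\gamma_2}
\end{equation}
for infinitely many $n$.
\end{theorem}

\begin{proof}
Increase $m$ so that $\phi(m-1)/\phi(1)\le h/2$. Take $g$ from Lemma~\ref{lem:g} with $r=2$, $M=2m+2$ and $Q_j=4^{j+j_0}$, and put $f=h(1-g/2)$. If $j_0$ is large, then for every $s$ the set of $x\in[\log a,\log b]$ with $g(s+x)\ne0$ has measure less than $\varepsilon$. It therefore suffices to prove \eqref{allbad} for every $s$ and every irrational $x\in(\log a,\log b)$.

Take a reduced fraction $P/q$ with $|x-P/q|<q^{-2}$ and $q$ large. Choose $Q=Q_j$ with $Q^{1/2}\le q<2Q^{1/2}$. As $l$ runs through $1,\dots,q$, the numbers $lP/q$ run through all multiples of $1/q$ modulo $1$. Hence some such $l$ satisfies
\[
\|Qs-lx\|\le\frac1{2q}+\frac1q<2Q^{-1/2}.
\]
Set $n=Q+l$. Then $Qk/n=k-lk/n$. For every integer $k$ with $|k-nx|\le m$, it follows that
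\[
\|Q(s+k/n)\|\le\|Qs-lx\|+l\,|x-k/n|<2Q^{-1/2}+\frac{qm}{Q}<MQ^{-1/2}.
\]
All these nodes thus lie in $U_j$, and so
\[
f(s+k/n)\le h-\tfrac h2Q^{-\gamma_2}\le h-\tfrac h2n^{-\gamma_2}.
\]
The same bound holds for the medians with $|k-nx|\le m-1$. By Lemma~\ref{lem:w}(c), the terms of $\GM_n$ and $\MM_n$ with $|k-nx|>m-1$ are at most $h/2$. This proves \eqref{allbad} for this $n$. Since $q$ can be arbitrarily large, so can $n$.
\end{proof}

\begin{remark}
For $\alpha=1/3$, all the samples in \eqref{allbad} equal $h/2$. Consider any rule, linear or not, that reproduces constants and whose value at $z$ depends on the signal only through the samples with $|k-n\log z|\le m$. It returns $h/2$ infinitely often where the true value is $h$. So no such rule recovers every signal in $\Nk_p^{1/3}$.
\end{remark}

\subsection{Exact Thresholds in Mellin Orlicz Space}

We now let $\eta$ be a convex $\varphi$-function such that
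\begin{equation}\label{eta}
\eta(u)\ge c\,u^p\quad(0\le u\le1)\qquad\text{for some }c>0\text{ and }p\ge1 .
\end{equation}
This includes $u^p$ and $\exp(u^p)-1$. It also includes every $\eta$ with the $\Delta_2$-condition, since $\eta(2u)\le K\eta(u)$ implies $\eta(2^{-j})\ge K^{-j}\eta(1)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eta}, and let $0<\alpha\le1$ and $0<h\le1$. Put $\mathscr C=\{\F\in\Nk_\eta^\alpha:\F\le h\}$.
\begin{enumerate}
\item[(a)] $\GM_n$ recovers every signal in $\mathscr C$ if and only if $\alpha>1/2$.
\item[(b)] $\GM_n$ recovers every upper semicontinuous signal in $\mathscr C$ if and only if
\[
\alpha>\begin{cases}1/3,&h\le\Psi_\delta(e)/\Psi_\delta(1),\\[2pt] 1/2,&h>\Psi_\delta(e)/\Psi_\delta(1).\end{cases}
\]
\item[(c)] $\MM_n$ recovers every signal in $\mathscr C$ if and only if $\alpha>1/3$.
\end{enumerate}
Whenever the condition on $\alpha$ fails, there is one signal of the stated kind for which convergence to $\F_t$ fails on a set of positive measure for every $t>0$.
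\end{theorem}

\begin{proof}
By \eqref{eta}, $\Nk_\eta^\alpha\subset\Nk_p^\alpha$. Sufficiency follows from Theorems~\ref{thm:half}--\ref{thm:med} and Fubini's theorem.

For necessity, convexity gives $\eta(u)\le\eta(1)u$ on $[0,1]$. Hence $\Nk_1^{\alpha'}\subset\Nk_\eta^\alpha$ whenever $\alpha\le\alpha'$. Apply Theorem~\ref{thm:lowhalf} with smoothness $1/2$ and Theorem~\ref{thm:lowthird} with smoothness $1/3$, in both cases with $p=1$ and $\varepsilon<\mu(\I)$. The respective exponents $\gamma_1$ and $\gamma_2$ are then $0$, so these theorems give the required signals.
\end{proof}

\begin{remark}
The Kantorovich operator of \cite{PS} needs no smoothness. If $s+x$ is a Lebesgue point of $f$, the means $n\int_{k/n}^{(k+1)/n}f(s+u)\,du$ tend to $f(s+x)$ uniformly over $|k-nx|\le R$, and the argument of \eqref{sandwich} gives convergence. Theorem~\ref{thm:main} thus measures the cost of using point samples instead of means.
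\end{remark}

\section{Examples of Activation Functions}\label{sec5}

Since $\delta-\frac12$ is odd and nondecreasing,
\[
\theta=\frac{2\delta(2)-1}{2\,(2\delta(1)-1)}\ge\frac12 .
\]
Table~\ref{tab} lists $\theta$ for the four activations considered in \cite{PS}. In each case $\theta<1$, so both cases of Theorem~\ref{thm:main}(b) occur and Remark~\ref{rem:sep} applies.

\begin{table}[h]
\centering
\caption{Critical heights of the standard activations}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Activation & $\delta(u)$ & $\theta$\\
\midrule
Logistic & $(1+e^{-u})^{-1}$ & $\dfrac{(1+e)^2}{2(1+e^2)}\approx0.824$\\[10pt]
Hyperbolic tangent & $\frac12(1+\tanh u)$ & $\dfrac{(1+e^2)^2}{2(1+e^4)}\approx0.633$\\[10pt]
Ramp & $0\vee\big((u+\frac12)\wedge1\big)$ & $1/2$\\[4pt]
Three-level & $\frac12\chi_{[-1/2,1/2]}(u)+\chi_{(1/2,\infty)}(u)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

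Because $\theta\ge1/2$, halving a signal always brings it to the critical height or below. For every admissible activation, the rescaled operator $\F\mapsto2\,\GM_n(\F/2)$ therefore recovers all upper semicontinuous signals in $\Nk_p^\alpha$ with $\alpha>1/3$. For the activations in the table, the unscaled operator requires $\alpha>1/2$.

\section{Conclusions}

The pointwise convergence theorem for max-min exponential NN operators extends, under almost every dilation, to signals with modular smoothness above $1/2$. For upper semicontinuous signals of height at most $\Psi_\delta(e)/\Psi_\delta(1)$, smoothness above $1/3$ suffices. Neither exponent can be lowered, both endpoints fail, and the height cannot be raised. For $\alpha<1$, Theorems~\ref{thm:lowhalf} and~\ref{thm:lowthird} also show that the exponents $(2\alpha-1)/p$ and $(3\alpha-1)/(2p)$ in Theorems~\ref{thm:half}--\ref{thm:med} cannot be increased. We have not determined the order of convergence at zeros of the signal for kernels without compact support.

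\end{document}
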